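# How Many Candidate Supports Does Low-rank Sparse PCA Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse PCA algorithm of Papailiopoulos, Dimakis and Korokythakis extracts $O(n^d)$ candidate supports from a rank-$d$ approximation of an $n\times n$ matrix and tests each one on the full matrix. We study how much shorter this list can be made. The answer depends on the sparsity $k$.

For $\sqrt n\le k\le n/2$ the list is nearly optimal. It has $O((nk)^{d/2})$ members, and we construct rank-$d$ matrices with $\Omega((nk)^{d/2-1})$ supports, each of which becomes the unique optimum under an arbitrarily small spectral tail. For odd $d$, the construction determines the maximum number of locally optimal supports of size at most $k$ up to a constant factor.

For small $k$ the list can be far too long. It may have $\Omega(n^{\lfloor d/2\rfloor})$ members, yet every rank-$d$ matrix without duplicate features has only $O(nk^{5d/2})$ optimal supports. Under a constant eigenvalue gap, we determine the count within a factor $O(k)$. None of our results uses a complexity assumption.

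## 1 Introduction

Principal component analysis summarizes a data set by its directions of largest variance. A direction is easier to interpret when it involves few features. For an $n\times n$ positive semidefinite matrix $A$, this leads to the sparse PCA problem

$$\max\{x^TAx:\ \|x\|_2=1,\ \|x\|_0\le k\}.$$

Once the support of $x$ is known, only an eigenvector computation remains. The difficulty lies in choosing among $\binom nk$ supports.

### 1.1 Candidate supports

Papailiopoulos et al. (2013) narrow this choice using the best rank-$d$ approximation $A_d=VV^T$. Their *spannogram* lists the positions of the $k$ largest absolute entries of $Vc$, as $c$ ranges over $\mathbb R^d$. Each of these $O(n^d)$ candidates is then evaluated on $A$. To make the method practical, they first eliminate features that cannot occur in any candidate.

The list serves two purposes. It is a search space for the optimum of $A_d$, and it lets the tail $A-A_d$ decide among competing supports. We therefore ask two questions. How many candidates can survive the test that no exchange of one feature improves them? How many must be kept if the answer is to remain exact under small tails?

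### 1.2 Overview of main results

Throughout, $d\ge2$ is fixed and implicit constants depend only on $d$. Features are assumed distinct up to sign, since duplicates create trivial ties.

#### 1.2.1 Near-optimality for $k\ge\sqrt n$

By a classical bound, the spannograms for all sparsities up to $k$ contain $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ supports in total. For odd $d$ and $\sqrt n\le k\le n/2$, we construct a matrix with this many locally optimal supports. Local tests can therefore save at most a constant factor. For every $d$, a list that is exact under small tails must have length $\Omega((nk)^{d/2-1})$ in the worst case.

#### 1.2.2 Linear growth for small $k$

For constant $k$, the maximum number of optimal supports is $\Theta(n)$ in every fixed rank, and the number of locally optimal ones is $O(n^2)$. The spannogram can have $\Omega(n^{\lfloor d/2\rfloor})$ members, even after feature elimination.

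#### 1.2.3 The effect of eigenvalue decay

Suppose we count only supports whose submatrix has a constant relative gap between its first two eigenvalues. The maximum count then lies between $\Omega(nk^{d-2})$ and $O(nk^{d-1})$. Without a gap, the exponent of $k$ rises to at least $3d/2-O(1)$.

#### 1.2.4 Proof ideas

The lower bound uses a few long feature vectors to create many narrow peaks of the objective. Many short vectors then split each peak into a grid of exactly tied optima. The upper bounds assign to each support a sum of fewer than $k$ unit vectors. These sums are well separated for supports that share their weakest feature, and a volume argument finishes the count.

### 1.3 Related Work

The $O(n^d)$ enumeration is due to Asteris et al. (2011, 2014), building on Karystinos and Liavas (2010). Asteris et al. (2014) observed in rank-two experiments that far fewer distinct candidates occur. Del Pia (2023) and Del Pia and Zhou (2026) treat several components at fixed rank.

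Spannogram supports correspond to the $k$-sets of discrete geometry. We use the upper bound of Clarkson and Shor (1989). Lower bounds for $k$-sets, such as that of Tóth (2001), count linearly separable sets and do not show that these sets are competitive for sparse PCA.

Exchange optimality for sparse PCA was studied by Beck and Vaisbourd (2016) and Li and Xie (2020). The exchange in our Lemma 1 is of the kind used by Beck and Vaisbourd. Hardness of approximation at unrestricted rank was proved by Chan et al. (2016).

We borrow two classical geometric ideas. Products of polygons are a standard source of polytopes with many vertices. Our packing argument extends the kissing-number bound for nearest-neighbor graphs; Eppstein and Erickson (1994) use related locality arguments for optimal $k$-point clusters. We know of no earlier published lower bounds of our kind, or upper bounds linear in $n$, for the optima of fixed-rank sparse PCA.

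## 2 Counting Candidate Supports

### 2.1 Optimal supports and stable lists

Let $v_1,\dots,v_n\in\mathbb R^d$ be the rows of $V$, with $v_i\ne\pm v_j$ for $i\ne j$. We write $M[y]=y^TMy$ and $a_+=\max\{a,0\}$. For a support $S$, put

$$M_S=\sum_{i\in S}v_iv_i^T,\qquad \lambda(S)=\lambda_1(M_S),\qquad Q_S=\lambda(S)I-M_S\succeq0 .$$

If $c$ is a unit leading eigenvector of $M_S$, then the entries $v_i\cdot c/\sqrt{\lambda(S)}$, $i\in S$, form a best unit vector on $S$. Its value is $\lambda(S)$.

**Definition 1.** A support $S$ is *locally optimal* if $M_S$ has a leading eigenvector $c$ with $v_i\cdot c\ne0$ for all $i\in S$, and $\lambda(S-i+j)\le\lambda(S)$ for all $i\in S$ and $j\notin S$. It is *optimal* if it also maximizes $\lambda$ among sets of its size. It has *gap* $\gamma\in(0,1]$ if $\lambda_2(M_S)\le(1-\gamma)\lambda(S)$.

For each locally optimal $S$ we fix such a unit vector $c$ and a *weakest feature* $o\in S$ minimizing $|v_o\cdot c|$. We choose the sign of $c$ so that $t=v_o\cdot c>0$.

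**Lemma 1.** *If $S$ is locally optimal, $j\notin S$ and $w=\pm v_j-v_o$, then*

$$-w\cdot c\ \ge\ \frac{t\|w\|^2}{2\lambda(S)}\ >\ 0 .$$

*In particular, $|v_j\cdot c|<t$.*

*Proof.* Write $\lambda=\lambda(S)$. In the best vector on $S$, move entry $o$ to position $j$ with the given sign. The new unit vector has value $\|\sqrt\lambda\,c+tw/\sqrt\lambda\|^2$, which is at most $\lambda$. Expand the square. ∎

Let $\mathcal S_d(k)$ denote the spannogram: the $k$-sets on which $|Vc|$ is strictly larger than elsewhere, for some $c$. By Lemma 1 it contains every locally optimal support of size $k$.

Clarkson and Shor (1989) proved that $N$ points in $\mathbb R^d$ have $O(N^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ subsets of size at most $k$ that are strictly separable from the rest by a hyperplane. Applied to the points $\pm v_i$, this gives

$$\sum_{s\le k}|\mathcal S_d(s)|=O\big(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}\big).\tag{1}$$

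**Definition 2.** A list of $k$-sets is *stable* for $A_d$ if, for some $\eta>0$, it contains a best $k$-support of every $A\succeq0$ whose rank-$d$ approximation is $A_d$ and which has $\lambda_{d+1}(A)\le\eta$.

By continuity, the maximizers of $\lambda$ form a stable list. Call $A_d$ *regular* if all its sparse principal components have exactly $k$ nonzero entries. In that case the maximizers are the optimal supports, so the spannogram is stable.

### 2.2 Lower and upper bounds

Our main construction gives the following.

**Theorem 1.** *Let $300d\le k\le n/2$ and*

$$L=\min\{k,\ n/k\}^{\lfloor (d-1)/2\rfloor}\;k^{d-1}.$$

*(a) Some rank-$d$ matrix has $\Omega(L)$ locally optimal supports of every size between $k/2$ and $k$.*

*(b) Some regular rank-$d$ matrix has $\Omega(L/k)$ optimal supports of size $k$, all of which belong to every stable list.*

Section 3 builds the components in ranks two and three. Appendix A combines them and proves the theorem.

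**Theorem 2.** *A matrix of rank at most $d$ has $O(nk^{(5d-3)/2})$ optimal supports of size $k$, and $O(n^2k^{5d/2})$ locally optimal ones.*

The proof is in Appendix B. It adapts the simpler argument for the next theorem to a metric that depends on the support.

**Theorem 3.** *A matrix of rank at most $d$ has at most $5n(270k/\gamma)^{d-1}$ locally optimal supports of size $k$ and gap $\gamma$. Conversely, for $\gamma<1$ and $n\ge dk$, some entrywise nonnegative rank-$d$ matrix has at least*

$$\Big\lfloor \frac n{dk}\Big\rfloor\binom{k+d-1}{d-1}$$

*optimal supports of size $k$ and gap $\gamma$.*

The proof is in Section 4. Comparing Theorem 1 with (1) gives our first corollary.

**Corollary 1.** *Let $n$ be large and $\sqrt n\le k\le n/2$. For odd $d$, the maximum number of locally optimal supports of size at most $k$ is $\Theta(n^{(d-1)/2}k^{(d+1)/2})$. For every $d$, the worst-case length of a shortest stable list, over regular matrices, lies between $\Omega((nk)^{d/2-1})$ and $O((nk)^{d/2})$.*

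**Corollary 2.** *For fixed $k\ge d/2$, the maximum number of optimal supports of size $k$ is $\Theta(n)$. The spannogram can have $\Omega(n^{\lfloor d/2\rfloor})$ members, with every feature occurring in one of them.*

*Proof.* The first claim follows from Theorems 2 and 3. For the second, take $b=\lfloor d/2\rfloor$ orthogonal planes. In each, place $m=n/b>k$ unit vectors at angles $\pi i/m$. Choose a nonempty cyclic interval of vectors in each plane, with total size $k$. Point each component of $c$ at the middle of its interval, and scale the components so that one threshold cuts out all the intervals. This gives $m^b\binom{k-1}{b-1}$ members of the spannogram. ∎

For $d/2\le k\le n^{1/4-\epsilon}$, the same example and Theorem 2 show that the spannogram can outnumber the local optima by a factor $n^{2\epsilon d-O(1)}$, where the $O(1)$ is absolute.

## 3 The Construction

We work with affine functions on $\mathbb R^{d-1}$. After homogenization they will be the rows of $V$.

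**Definition 3.** A *gadget* is a finite list of affine functions $\ell_j$ and a quadratic polynomial $G$ such that:

1. $\sum_j(\ell_j^2-1)_+\le G$ everywhere;
2. the quadratic part of $G-\sum_j\ell_j^2$ is positive definite;
3. at every *contact point*, meaning a point of equality in condition 1, no $|\ell_j|$ equals $1$.

For a set $J$ of indices, define its *deficit*

$$D(J)=\min_y\Big(G(y)-\sum_{j\in J}(\ell_j(y)^2-1)\Big)\ge0 .$$

The minimizer exists and is unique by condition 2. We call $J$ *tight* if $D(J)=0$. This happens exactly when $J=\{j:|\ell_j(y)|>1\}$ for a contact point $y$. Tight sets and contact points are therefore in bijection.

### 3.1 Rank-2 case

Let $\alpha=\cos\phi$ and $\beta=\sin\phi$ for a small $\phi>0$. For $j=1,\dots,q$, define affine functions of $\xi\in\mathbb R$ by

$$\eta_0=\xi,\qquad \ell_j=\alpha+\beta\eta_{j-1},\qquad \eta_j=-\beta+\alpha\eta_{j-1}.$$

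**Lemma 2.** *With $G=\xi^2$, these $\ell_j$ form a gadget whose tight sets are the $q+1$ prefixes $\{1,\dots,j\}$, $0\le j\le q$. Moreover,*

$$h(\xi):=\sum_{j=1}^q(\ell_j^2-1)_+=\xi^2-\min_{0\le j\le q}\eta_j^2 .\tag{2}$$

*Proof.* Each step is a rotation, so $\ell_j^2+\eta_j^2=1+\eta_{j-1}^2$. Summing gives $\sum_{i\le j}(\ell_i^2-1)=\xi^2-\eta_j^2$. The recursion also gives

$$\ell_j+1=\alpha^{j-1}(1+\alpha+\beta\xi).\tag{3}$$

Hence $\{j:|\ell_j|>1\}$ is always a prefix, which proves (2) and condition 1. Condition 2 holds because $\eta_q$ is nonconstant.

The contact points are the zeros $\xi_j=(1+\alpha)(\alpha^{-j}-1)/\beta$ of the $\eta_j$. At $\xi_j$, equation (3) gives $\ell_i\ge1/\alpha$ for $i\le j$, and $-1<\ell_i\le\alpha$ for $i>j$. ∎

Equation (3) also gives $|\ell_j|\le1+\beta|\xi|$. We record three consequences of these formulas:

$$h(\xi)\le2q\beta(1+\xi^2),\qquad h=0\ \text{ on }[-1/\beta,0],\qquad \xi_j\to0\ \text{ as }\phi\to0 .\tag{4}$$

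On the interval $[-1/\beta,0]$, all $|\ell_j|$ are strictly below $1$.

### 3.2 Rank-3 case

Two copies of Lemma 2, in separate variables, give $(q+1)^2$ tight sets. We now gain a further factor $p$ while adding only $O(p)$ to their sizes.

**Lemma 3.** *For $p\ge3$ and $q\ge1$, there is a gadget on $\mathbb R^2$ with $2p(q+1)$ nonconstant functions, distinct up to sign, and $p(q+1)^2$ tight sets. Each tight set has size between $2p-2$ and $2p-2+2q$.*

*Proof.* **Step 1: Creating $p$ peaks.** Let $\theta=\pi/(4p)$. Take the $2p$ tangents to the unit circle at angles $2\pi a/p\pm\theta$, for $a=1,\dots,p$. Let $s_{a,\pm}$ be the signed distances to these lines, negative at the origin.

No three of the lines are concurrent. The two lines of pair $a$ meet at a point $\bar y_a$ of norm $\rho=1/\cos\theta<1.04$, and every other crossing has larger norm. For $b\ne a$ we have $s_{a,\pm}(\bar y_b)<0$.

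For large $K$, define

$$F(y)=\sum_{a,\pm}(1-K^2s_{a,\pm}^2)_+-\tfrac12\|y\|^2,\qquad F_a(y)=2-K^2s_{a,+}^2-K^2s_{a,-}^2-\tfrac12\|y\|^2 .$$

Then $F_a\le F$, and $F^*:=\max F\ge2-\rho^2/2>1$. A maximizer of $F$ thus satisfies $\|y\|^2\le4p$ and lies within $1/K$ of at least two lines. For large $K$ it lies within $1/K$ of exactly two, and within $O(1/K)$ of their crossing. That crossing must have the smallest possible norm, so $F=F_a$ at the maximizer for some $a$.

By rotational symmetry, the maximizers of $F$ are exactly the $p$ points $y_a=\arg\max F_a$. The gradient equation gives $y_a=\bar y_a+O(K^{-2})$. Near $y_a$, therefore, $|Ks_{a,\pm}|<1$ and $|Ks_{b,\pm}|>1$ for $b\ne a$.

Put $\mathbf s=(s_{a,+},s_{a,-})$. Then $F^*-F_a=K^2\,\Gamma[\mathbf s-\mathbf s(y_a)]$ for a matrix $\Gamma$ that tends to $I$ as $K\to\infty$. Define $(\xi_{a,+},\xi_{a,-})=K\Gamma^{1/2}(\mathbf s-\mathbf s(y_a))$, so that

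$$F^*-F_a=\xi_{a,+}^2+\xi_{a,-}^2,\qquad \xi_{a,\pm}/K\to s_{a,\pm}.$$

Fix $K$ so large that $\xi_{b,\pm}(y_a)<0$ for $b\ne a$, and the $2p$ functions $\xi_{a,\pm}$ have distinct gradient directions.

**Step 2: Splitting each peak.** The gadget consists of the functions $Ks_{a,\pm}$ and $\ell_j\circ\xi_{a,\pm}$, with $\ell_j$ from Lemma 2, and the polynomial

$$G=\sum_{a,\pm}(K^2s_{a,\pm}^2-1)+\tfrac12\|y\|^2+F^* .$$

The slack in condition 1 equals $F^*-F-\sum_{a,\pm}h(\xi_{a,\pm})$.

Choose disjoint bounded neighborhoods of the $y_a$ on which the strict inequalities of Step 1 hold. Outside them, $F^*-F\ge\kappa(1+\|y\|^2)$ for some $\kappa>0$. By (4), the slack there is positive for small $\phi$.

In the neighborhood of $y_a$, the terms $h(\xi_{b,\pm})$ with $b\ne a$ vanish by (4). By (2), the slack is

$$\min_j\eta_j(\xi_{a,+})^2+\min_j\eta_j(\xi_{a,-})^2 .$$

This is nonnegative and has $(q+1)^2$ zeros, all in the neighborhood when $\phi$ is small. Each tight set consists of the $2p-2$ functions $Ks_{b,\pm}$ with $b\ne a$, together with two prefixes. Condition 3 holds at each of these points.

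Condition 2 holds because the functions $\ell_j\circ\xi_{a,\pm}$ have gradients of size $O(\phi)$. These functions are distinct by (3), and they all tend to the constant $1$. Hence all functions in the gadget are distinct up to sign. ∎

## 4 Counting under an Eigenvalue Gap

We prove the two parts of Theorem 3.

### 4.1 The packing argument

Cover the unit sphere by at most $5^d$ balls of radius $1/2$ centered on it. Group the supports by their weakest feature $o$ and by the center $f$ of a ball containing $c$. Within a group, $f\cdot c\ge7/8$. Define

$$W(S)=\{w=\pm v_j-v_o:\ j\ne o,\ w\cdot c\ge0\},\qquad U(S)=\Pi\sum_{w\in W(S)}\frac w{\|w\|},$$

where $\Pi$ projects onto $f^\perp$. By Lemma 1, $W(S)$ has one element for each $j\in S-o$ and no others. Thus $\|U(S)\|\le k-1$.

Take distinct $S,S'$ in a group, and use primes for the quantities of $S'$. Rescale so that $\max\{\lambda(S),\lambda(S')\}=1$. Let $\zeta=c'-c$. Since $c$ determines $S$, we have $0<\|\zeta\|\le1$. Put

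$$\Delta=\sum_{w\in W(S)\triangle W(S')}\frac{|w\cdot\zeta|}{\|w\|},\qquad g_j(y)=(v_j\cdot y)^2-(v_o\cdot y)^2 .$$

We have $1-(c\cdot c')^2\ge\frac34\|\zeta\|^2$ and $|S|=|S'|$. The gap assumption therefore gives

$$\tfrac34\gamma\|\zeta\|^2\le Q_S[c']+Q_{S'}[c]\le\sum_{j\in S\triangle S'}\big(|g_j(c)|+|g_j(c')|\big).\tag{5}$$

Consider $j\in S'\setminus S$ and its element $w\in W(S')$. Then $g_j(y)=(w\cdot y)(\bar w\cdot y)$, where $\bar w=w+2v_o$. Both $w$ and $\bar w$ have norm at most $2$, and $|\bar w\cdot c|\le2t$. Since $w\cdot c<0\le w\cdot c'$, Lemma 1 gives $t\|w\|\le2\|\zeta\|$. Consequently,

$$|g_j(c)|+|g_j(c')|\le|w\cdot\zeta|\,(2t+2\|\zeta\|)\le8\|\zeta\|\frac{|w\cdot\zeta|}{\|w\|}.$$

The case $j\in S\setminus S'$ is symmetric. By (5), $\Delta\ge3\gamma\|\zeta\|/32$.

Let $z=c'/(f\cdot c')-c/(f\cdot c)$. It lies in $f^\perp$, and $\|z\|\le(\frac87+\frac{64}{49})\|\zeta\|\le\frac52\|\zeta\|$. For each $w$ in the symmetric difference, $w\cdot z$ has the sign of $w\cdot\zeta$ and at least its magnitude. Hence $(U(S')-U(S))\cdot z\ge\Delta$, and

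$$\|U(S')-U(S)\|\ge\gamma/27 .$$

Comparing volumes in $f^\perp$ bounds the size of each group by $(54k/\gamma)^{d-1}$. There are at most $5^dn$ groups, which proves the upper bound. ∎

### 4.2 A nearly matching example

Let $m(j)=j/(k+\epsilon^2j)$. With $e_0,\dots,e_d$ orthonormal, take the $dk$ vectors

$$\sqrt{m(j)-m(j-1)}\;(e_0+\epsilon e_a),\qquad 1\le a\le d,\quad 1\le j\le k .$$

They span a $d$-dimensional space, and their norms strictly decrease in $j$. Suppose a $k$-set $S$ uses $j_a$ vectors of type $a$. By Cauchy–Schwarz,

$$M_S[y]\le\sum_am(j_a)(y_0+\epsilon y_a)^2\le\sum_a\Big(\frac{j_a}ky_0^2+y_a^2\Big)=\|y\|^2 .$$

Equality holds if $S$ uses the first $j_a$ vectors of each type, $y_0=1$ and $y_a=\epsilon j_a/k$. This gives $\binom{k+d-1}{d-1}$ supports of value $1$ with positive loadings. Each has trace at most $1+\epsilon^2$, and hence gap $1-\epsilon^2$.

Place $\lfloor n/dk\rfloor$ isometric copies in $\mathbb R^d$, along distinct and pairwise acute axes. Pad with tiny, distinct, positive multiples of one row.

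Let $\epsilon\to0$. If a support meets two copies, its matrix tends to one of trace at most $1$ and rank at least two. If it uses padding, its trace is below $1$. In both cases its value is below $1$ for small $\epsilon$. The supports found above are therefore optimal, and all inner products between rows are positive. ∎

## 5 Conclusions

For $k\ge\sqrt n$, the spannogram is close to the shortest possible stable list. In odd rank, exchange tests can shrink it only by a constant factor in the worst case, summed over sparsity levels. For small $k$, almost all of it can be redundant.

These results concern list length and are not running-time lower bounds for arbitrary algorithms. The additive guarantee of Papailiopoulos et al. needs only one optimal support of $A_d$, however it is found. For small $k$, we leave open the true exponent of $k$, which lies between $3d/2-O(1)$ and $5d/2$. We also do not know whether the factor $n^2$ in Theorem 2 can be replaced by $n$.

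## Appendix

## A The rank-$d$ construction

We prove Theorem 1. Put

$$r=d-1,\qquad q=\lfloor k/(100d)\rfloor,\qquad p=\min\{q,\lceil3n/k\rceil\}.$$

Take $\lfloor r/2\rfloor$ copies of Lemma 3 and, if $r$ is odd, one copy of Lemma 2. Use disjoint variables, concatenate the lists and add the polynomials.

The result is a gadget on $\mathbb R^r$ whose contact points are the products of those of its parts. It has at most $rp(q+1)\le0.08n$ functions, and

$$N=p^{\lfloor r/2\rfloor}(q+1)^r=\Omega(L)$$

tight sets. Their sizes are at most $k/50$ and take at most $rq+1$ values.

**From functions to rows.** Let $H$ be a positive quadratic polynomial with positive definite quadratic part. Its homogenization is a positive definite form on $\mathbb R^d$. In coordinates where this form is Euclidean, take the homogenized functions as the rows of $V$. Then

$$\lambda(S)=\sup_{y\in\mathbb R^r}\frac{\sum_{j\in S}\ell_j(y)^2}{H(y)} .\tag{6}$$

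**Proof of (a).** Use every function twice and replace $G$ by $2G$. This is again a gadget with $N$ tight sets. Each tight set contains both copies of a function or neither.

Add one *heavy* row, equal to a large constant $\kappa$. Add $k$ *fillers* equal to the constant $1$, and pad with zero rows to reach $n$. At least one zero row is needed. Set $H=G+\kappa^2$, where $G$ now denotes the doubled polynomial.

Suppose $S$ consists of the heavy row, a set $J$ of gadget rows, some fillers, and $m_0$ zero rows. By (6),

$$\kappa^2(\lambda(S)-1)=\sup_y\frac{|S|-1-m_0-\big(G-\sum_{j\in J}(\ell_j^2-1)\big)}{1+G/\kappa^2}.$$

Since $G\ge0$, the positive part of this expression tends to $(|S|-1-m_0-D(J))_+$ as $\kappa\to\infty$.

For each tight $J$ and each size in $[k/2,k]$, complete $J$ by the heavy row and the first few fillers. The limit for this support is $|S|-1>0$. Consider the possible exchanges.

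- An exchange that removes the heavy row leaves value at most $1$, provided $\kappa^2\ge k$.
- Any other exchange involving a gadget row leaves an unpaired copy, so the deficit becomes positive.
- Exchanging a filler for a zero row makes $m_0=1$.

For large $\kappa$, every exchange other than filler for filler therefore strictly decreases the value.

Now perturb the rows slightly so that they are distinct up to sign, making the fillers a decreasing sequence of positive constants. The strict inequalities persist. A filler exchange replaces a constant by a smaller one and cannot increase (6). No loading vanishes, since a row with zero loading could be exchanged for a padding row without loss. Thus we have $N$ locally optimal supports of each size. ∎

**Proof of (b).** Return to the original gadget. Some size $s$ is shared by at least $N/(rq+1)=\Omega(L/k)$ tight sets. Add $k-s$ distinct constant functions $\kappa_i>1$, and add $\sum_i(\kappa_i^2-1)$ to $G$. These tight sets now have size $k$.

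At least $d$ rows remain to be filled. Use tiny generic affine functions, which span the space of all affine functions. By condition 2, the slack in condition 1 grows quadratically at infinity. Sufficiently small padding therefore preserves the gadget and its tight sets.

Set $H=G+k$. For $|S|=k$, the polynomial $H-\sum_{j\in S}\ell_j^2$ has minimum $D(S)$ and positive definite quadratic part. Hence $\lambda(S)\le1$, with equality exactly when $S$ is tight.

For tight $S$, the best unit vector $x_S$ is unique up to sign. It is proportional to $(\ell_j(y))_{j\in S}$, where $y$ is the contact point. All these entries are nonzero. So the matrix is regular, and its optimal supports are the tight sets of size $k$.

Fix an optimal $S$. Let $\tau\in\mathbb R^n$ agree with $x_S$ outside the padding. Because the padding rows span $\mathbb R^d$, the remaining entries can be chosen so that $V^T\tau=0$. Put

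$$A=VV^T+\eta\,\tau\tau^T .$$

For small $\eta>0$, the rank-$d$ approximation of $A$ is $VV^T$, and $\lambda_{d+1}(A)=\eta\|\tau\|^2$. Every best support of $A$ is also tight, and so avoids the padding. For a unit vector $x$ on such a support,

$$x^TAx\le1+\eta(x_S\cdot x)^2\le1+\eta .$$

The value $1+\eta$ is attained only at $x=\pm x_S$. Thus $S$ is the unique best support of $A$, and every stable list contains it. ∎

## B Counting without an eigenvalue gap

We prove Theorem 2. For a locally optimal $S$ of size $k$, put

$$T=S-o,\qquad y=c/t,\qquad P_S=\lambda(S)I-M_T=Q_S+v_ov_o^T .$$

Then $v_o\cdot y=1$, $Q_Sy=0$ and $P_S[y]=1$. Local optimality says that

$$v_jv_j^T\preceq Q_S+v_iv_i^T\qquad(i\in S,\ j\notin S).\tag{7}$$

In particular, $v_jv_j^T\preceq P_S$ for every $j\notin T$.

**Grouping the supports.** We use greedy pivoting (Businger and Golub, 1965). For $l=1,\dots,d$, let $b_l$ be the row outside $T$ that is farthest from $\mathrm{span}(b_1,\dots,b_{l-1})$, breaking ties by index. Since $|T|=k-1$, each pivot is among the first $k$ rows in an order determined by the earlier pivots. There are thus at most $k^d$ pivot sequences.

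Every row outside $T$ has coefficients of magnitude at most $1$ in the Gram–Schmidt vectors of the pivots. By induction, the $l$th Gram–Schmidt vector is a combination of the pivots whose absolute coefficients sum to at most $2^{l-1}$. With $E=4^d\sum_lb_lb_l^T$ and $C=d4^d$, it follows that

$$v_jv_j^T\preceq E\preceq CP_S\qquad(j\notin T).\tag{8}$$

Group the supports by weakest feature and pivot sequence. There are at most $nk^d$ groups. Fix one.

**Choosing the metric.** Let $S_0$ have the smallest value $\lambda_0$ in the group, and let $T_0=S_0-o$. For $\mu\ge\lambda_0$ and a sufficiently small $\epsilon>0$, define

$$R_\mu=(\mu+\epsilon)I-M_{T_0}+kE .$$

By (8), every row in $T\triangle T_0$ satisfies $v_jv_j^T\preceq E$. So for every $S$ in the group,

$$P_S+E+\epsilon I\preceq R_{\lambda(S)}\preceq(1+2Ck)P_S+\epsilon I .\tag{9}$$

Let $Z=v_o^\perp$. Let $\hat R_\mu$ be the restriction of the form $R_\mu$ to $Z$, and let $\hat v_j$ be the projection of $v_j$ onto $Z$. Define

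$$\nu_j(\mu)=\|\hat R_\mu^{-1/2}\hat v_j\|,\qquad u_j(\mu)=\frac{\hat R_\mu^{-1/2}\hat v_j}{\nu_j(\mu)},\qquad U_\mu(S)=\sum_{j\in T}\mathrm{sgn}(v_j\cdot y)\,u_j(\mu),$$

with $u_j=0$ when $\hat v_j=0$.

**Lemma 4.** *If $S\ne S'$ belong to the group and $\lambda=\lambda(S)\le\lambda(S')$, then $\|U_\lambda(S')-U_\lambda(S)\|\ge\varrho$, where $\varrho=\Omega(k^{-1/2})$.*

*Proof.* Write $R=R_\lambda$, $\nu_j=\nu_j(\lambda)$ and $z=y'-y\in Z$. Put $a_j=|v_j\cdot y|$ and $a_j'=|v_j\cdot y'|$. By Lemma 1, for $j\in T\triangle T'$ one of these numbers is at least $1$ and the other is below $1$. Let

$$\delta_j=|a_j'-a_j|,\qquad \Delta=\sum_{j\in T\triangle T'}\delta_j>0 .$$

*The displacement is short.* By (8) applied to $S$ and $S'$, we have $a_j'^2\le E[y']\le C$ on $T\triangle T'$. Since $\lambda\le\lambda(S')$,

$$P_S[z]=Q_S[y']\le M_{S'}[y']-M_S[y']=\sum_{j\in T\triangle T'}|a_j'^2-1|\le(1+\sqrt C)\Delta .$$

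There are finitely many pairs, so we may choose $\epsilon$ with $\epsilon\|z\|^2\le\Delta$ for all of them. Then (9) gives $R[z]=O(k\Delta)$.

*The exchanged rows are short.* Let $j\in T'\setminus T$. For $h\in Z$, (7) gives $(v_j\cdot(y+h))^2\le1+R[h]$. Hence $(a_j+\nu_js)^2\le1+s^2$ for all $s\ge0$, which forces

$$\nu_j^2\le1-a_j^2\le2\delta_j .$$

Now let $i\in T\setminus T'$, and keep any such $j$. By (8) and (9), $\nu_i\le1$. By (7), for $h\in Z$,

$$(v_j\cdot(y+h))^2\le(v_i\cdot(y+h))^2+R[h].$$

Choose $h$ of $R$-norm $a_i\nu_i/(1+\nu_i^2)$, in the direction that decreases $|v_i\cdot(y+h)|$ fastest. The right side becomes $a_i^2/(1+\nu_i^2)$. Therefore

$$a_j-a_i\nu_i\nu_j\le\frac{a_i}{\sqrt{1+\nu_i^2}}\le a_i\Big(1-\frac{\nu_i^2}4\Big).$$

Since $a_i\ge1$ and $a_i-a_j\le\delta_i+\delta_j$, we obtain

$$\frac{\nu_i^2}4\le\delta_i+\delta_j+\nu_i\nu_j\le\delta_i+5\delta_j+\frac{\nu_i^2}8 .$$

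Thus $\nu_l^2\le40\Delta$ for every $l\in T\triangle T'$.

*Separation.* Expand $(U_\lambda(S')-U_\lambda(S))\cdot\hat R_\lambda^{1/2}z$. A row in $T\cap T'$ contributes a nonnegative amount, because the sign function is monotone. A row $l\in T\triangle T'$ contributes at least $\delta_l/\nu_l$. The total is at least $\sqrt{\Delta/40}$. Divide by $\sqrt{R[z]}=O(\sqrt{k\Delta})$. ∎

**Optimal supports.** These all have the same value $\lambda$. Within a group, their vectors $U_\lambda$ are $\varrho$-separated and lie in a ball of radius $k$ in dimension $d-1$. Each group therefore contains $O(k^{3(d-1)/2})$ of them. The total is $O(nk^{(5d-3)/2})$.

**Locally optimal supports.** The matrices $\hat R_\mu$ share an eigenbasis. In this basis, each coordinate of $u_j(\mu)$ has constant sign, and its square is a rational function of $\mu$ of degree at most $d$. Each coordinate thus has $O(1)$ monotone pieces, so the curve $u_j$ has length $O(1)$.

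We can therefore split $[\lambda_0,\infty)$ into $O(nk/\varrho)=O(nk^{3/2})$ intervals, on each of which every $u_j$ moves by at most $\varrho/(4k)$. Fix a point $\mu$ in one interval. By Lemma 4, the supports with values in this interval have $\varrho/2$-separated vectors $U_\mu$. There are again $O(k^{3(d-1)/2})$ of them. Summing over intervals and groups gives $O(n^2k^{5d/2})$, which completes the proof of Theorem 2. ∎
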